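# THE BLIND SPOT RUNS OUT OF ROOM: WHEN OOD DETECTION BEATS CHANCE ON AVERAGE

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector trained only on in-distribution (ID) data is no better than a coin against some out-of-distribution (OOD) law, so guarantees usually restrict where that law may lie. We assume only that some set in a class $\mathcal H$ gives the two laws masses differing by at least $\delta\le\frac12$. This guarantees nothing on a single problem. It does give a guarantee on average when the hidden laws also serve for training: along a drift in which each hidden law is the next ID law, or on a benchmark that uses every dataset equally often in both roles. For every countable class, the best guaranteed average advantage over chance is $\Theta(\delta^2/L)$, where $L$ is the dual Littlestone dimension of $\mathcal H$. It is therefore positive exactly for the online learnable classes. For one pair of laws tested in both directions, more is true. Every o-minimal class, including halfspaces and fixed ReLU architectures with real weights, admits a positive average advantage that is uniform over all such pairs. No margin or density assumption is needed, but we obtain no explicit constant. Finite VC dimension is necessary for this two-way guarantee and is not sufficient: it fails for a class of VC dimension at most three, even on perfectly separated pairs.

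> *"The way up and the way down is one and the same."*
> — Heraclitus, fragment 60

## 1 Introduction

An OOD detector must commit to its decisions before the hidden law is chosen, and the hidden law can then be placed where the detector accepts. This blind spot underlies the impossibility theorems of the field (Zhang et al., 2021; Fang et al., 2022; Garov & Chaudhuri, 2025). Anonymous (2027) showed that more ID data may only move it, and concluded that quantitative guarantees require restrictions on the hidden laws that the sample cannot check.

In these results a law is hidden once and plays no further part. In practice it often returns. A deployed system is retrained on the data that surprised it, and benchmarks exchange their datasets: the likelihood models that fail on CIFAR-10 against SVHN succeed on SVHN against CIFAR-10 (Nalisnick et al., 2019). Can an adversary stay in the blind spot if each law it uses must also be shown to the learner?

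A small example suggests the answer. Let the ID law be uniform on the $b$-bit strings with a given prefix, and let the hidden law fix one more bit. The two choices of that bit average to the ID law, so against one of them the detector does not beat chance. Retrain on that law and repeat. After $b$ steps the law is a point mass, and the next change is visible. The blind spot has run out of room.

**Main result.** Call two laws $\delta$-distinguishable if some $h\in\mathcal H$ gives them masses differing by at least $\delta$, so that a supervised learner could tell them apart. Let $\mathcal H$ be countable with finite dual Littlestone dimension $L$, and let $\delta\le\frac12$. We construct an ID-only learner and a potential $\varphi$ with values in $[0,1]$ such that

$$\mathrm{Adv}(P,Q)\ \ge\ c\,\delta^2/L+\varphi(P)-\varphi(Q)$$

for all $\delta$-distinguishable $P,Q$. Here $\mathrm{Adv}$ is the detection rate minus the false-alarm rate. The hidden law can defeat the detector only by raising the potential, and the potential cancels along any drift or cycle. For every class, the resulting average $\delta^2/L$ is optimal up to an absolute constant, and when $L=\infty$ no positive average can be guaranteed (Theorem 3.3).

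**Exchanging the two laws.** Thresholds on the line have $L=\infty$, because a drift can zoom in forever. Zooming is not reversible, however. We prove that for every class definable in an o-minimal structure, one learner beats chance by a fixed amount on every $\delta$-distinguishable pair, averaged over the two directions (Theorem 4.4). The reason is geometric and does not follow from VC theory: graphs of large girth give a class of VC dimension at most three with laws that are blind to each other (Theorem 5.1).

Table 1: The best guaranteed advantage on $\delta$-distinguishable problems, $0<\delta\le\frac12$.

| Class | One problem | Drift or balanced benchmark | One pair, both directions |
|---|---|---|---|
| countable, $1\le L<\infty$ | $0$ | $\Theta(\delta^2/L)$ | at least $c\delta^2/L$ |
| o-minimal, $L=\infty$ | $0$ | $0$ | positive |
| the VC class of Section 5 | $0$ | $0$ | $0$ |
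| infinite VC dimension | $0$ | $0$ | $0$ |

**Relation to prior work.** The learnability theory of OOD detection (Fang et al., 2022; 2024; Garov & Chaudhuri, 2025; Anonymous, 2027) and of learning from positive examples (Kivinen, 1995; Ben-David et al., 2026) asks for vanishing error on every problem. We ask for less, under weaker assumptions. Goldberg (2006) and Long et al. (2007) also train on one law at a time, but they compare two trained models at each test point. Our detectors act alone.

That a proper scoring rule gains on average around a cycle is classical (Gneiting & Raftery, 2007). The logarithmic score gains a relative entropy, and a kernel score gains a squared mean discrepancy (Gretton et al., 2012). The link between bounded convex potentials, martingales and online learning goes back to Pisier (1975) and Srebro et al. (2011). Our detector fits a law by online updates, as in Hardt & Rothblum (2010), and uses the regret bound of Alon et al. (2021). The one-dimensional case of the two-way theorem is a form of the rank statistic of Lehmann (1951). The general case draws on the smoothness of empirical measures in o-minimal structures (Hrushovski et al., 2013; Chernikov et al., 2020).

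Our contributions are the sharp value for every countable class, the two-way theorem in all dimensions, and the VC counterexample.

## 2 Benchmarks and drifts

**Domains, detectors, and advantage.** A domain is a pair $(P,Q)$ of laws on a measurable space $\mathcal X$. A learner receives $S\sim P^n$ and an independent seed, and outputs an acceptance set $A(S)$, jointly measurable in sample, seed and input. The output is unrestricted, and there are no ID labels. We identify sets with their indicators, write $Pf=\int f\,dP$, and write $P_S$ for the empirical law. The *advantage* is

$$\mathrm{Adv}_n(P,Q)=\mathbb E\big[P(A(S))-Q(A(S))\big].$$

The expected risk at equal ID and OOD proportions is $\frac12(1-\mathrm{Adv}_n)$. The expected AUC of the binary score is $\frac12(1+\mathrm{Adv}_n)$.

For a class $\mathcal H$ of measurable sets, put $d_{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}|Ph-Qh|$. A domain is *$\delta$-distinguishable* if $d_{\mathcal H}(P,Q)\ge\delta$.

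**Lemma 2.1 (Mixing erases advantage).** *If $P=\sum_kw_kQ_k$ with probability weights $w_k$, then $\sum_kw_k\mathrm{Adv}_n(P,Q_k)=0$ for every learner and every $n$.*

*Proof.* The law of $A(S)$ does not depend on the hidden law, so $\mathrm{Adv}_n(P,\cdot)$ is affine. It vanishes at $P$. □

Let $P$ be uniform on a point inside some $h\in\mathcal H$ and a point outside it. The lemma gives every learner a $\frac12$-distinguishable domain with advantage at most zero.

**Averages and values.** A *$\delta$-drift* is a sequence $P_0,P_1,\dots$ in which every $(P_{t-1},P_t)$ is $\delta$-distinguishable. A *balanced benchmark* is a finite list of domains in which each law occurs equally often as ID law and as hidden law. Define

$$V_{\mathcal H}(\delta)=\sup_{A,n}\ \inf\ \frac1m\sum_{i=1}^m\mathrm{Adv}_n(P_i,Q_i),$$

where the infimum is over balanced benchmarks of $\delta$-distinguishable domains. The *two-way value* $V^{\leftrightarrow}_{\mathcal H}(\delta)$ restricts the infimum to the benchmarks $\{(P,Q),(Q,P)\}$, so $V_{\mathcal H}\le V_{\mathcal H}^{\leftrightarrow}$. Each run of the learner sees one ID sample and knows nothing else about the benchmark.

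**Depth.** A *tree of depth $\ell$* consists of sets $h_s\in\mathcal H$ for $s\in\{0,1\}^{<\ell}$ and points $x_y$ for $y\in\{0,1\}^\ell$, such that $h_s(x_y)=y_{|s|+1}$ whenever $s$ is a proper prefix of $y$. The supremum $L$ of these depths is the dual Littlestone dimension. It is finite exactly when the Littlestone dimension is finite (see Alon et al., 2019), that is, when $\mathcal H$ is online learnable (Littlestone, 1988). In that case the VC dimension satisfies $v<2^{L+1}$ (Assouad, 1983). We assume $L\ge1$, since otherwise $d_{\mathcal H}=0$.

## 3 The blind spot runs out of room

For the construction, let $\mathcal H$ be countable with $L<\infty$. Countability is used only for measurability.

**Transcripts.** Consider a game of $T$ rounds. In round $i$ a set $h_i\in\mathcal H$ is announced, a forecaster chooses $a_i\in[0,1]$, and a sign $\varepsilon_i$ is revealed. The regret to a point $x$ in that round is $\varepsilon_i(h_i(x)-a_i)$. We need small regret on every window of time.

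**Lemma 3.1 (Regret on windows).** *There is an absolute constant $C_1\ge1$ such that, for every $T$, some deterministic forecaster guarantees*

$$W:=\sup_{x}\ \max_{0\le s\le t\le T}\ \sum_{s<i\le t}\varepsilon_i\big(h_i(x)-a_i\big)\ \le\ C_1\sqrt{LT}.$$

*Proof.* First extend Fact A.1 to real coefficients $\xi_i\in[-1,1]$. Feed its forecaster independent signs with means $\xi_i$, and let $b_i$ be its expected forecast. Taking expectations, and setting the later coefficients to zero, gives

$$\sum_{i\le t}\xi_i\big(h_i(x)-b_i\big)\le C_0\sqrt{LT}\qquad\text{for all }x\text{ and }t\le T.\tag{1}$$

Here $b_i\in[0,1]$ depends only on $h_1,\dots,h_i$ and $\xi_1,\dots,\xi_{i-1}$.

We now exchange minimum and maximum round by round, as in Rakhlin et al. (2015). Put $W_T=W$ and $W_{t-1}=\sup_{h_t}\min_{a_t}\max_{\varepsilon_t}W_t$. Playing the minimizers guarantees $W\le W_0$. By backward induction, $W_t$ is convex and Lipschitz in $(a_1,\dots,a_t)$. The minimax theorem therefore gives, at each history, a set $h_t$ and a mean $m_t\in[-1,1]$ such that

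$$W_{t-1}\le\mathbb E\,W_t+1/T\qquad\text{for every }a_t,$$

when $\varepsilon_t$ is drawn with mean $m_t$. Play these moves against $a_t=\mathbf 1\{m_t\ge0\}$. Then $W_0\le\mathbb EW+1$, and $m_t(h_t(x)-a_t)\le0$ for all $x$.

Put $\xi_t=(\varepsilon_t-m_t)/2$ and $M_t(x)=\sum_{i\le t}\xi_i(h_i(x)-a_i)$. The last inequality gives

$$W\le2\sup_{x,t}M_t(x)+2\sup_{x,t}\big(-M_t(x)\big).$$

Applying (1) to $\pm\xi$ yields predictable $b_i^\pm$ with

$$\pm M_t(x)\le C_0\sqrt{LT}\pm\sum_{i\le t}\xi_i(b_i^\pm-a_i).$$

The last sum is a martingale that does not depend on $x$, and its variance is at most $T/4$. By Doob's inequality its maximal absolute value has mean at most $\sqrt T$. Hence $W_0\le(4C_0+5)\sqrt{LT}$. □

**Scores and the potential.** Fix $\delta\in(0,\frac12]$ and set

$$\lambda=\delta/12,\qquad T=\lceil4C_1^2L/\lambda^2\rceil,\qquad B=C_1\sqrt{LT}.$$

Then $B\le\lambda T/2$ and $B\le3C_1^2L/\lambda$. A *transcript* is a sequence $\sigma=((h_1,\varepsilon_1),\dots,(h_k,\varepsilon_k))$ of length $|\sigma|=k\le T$. It determines the forecasts $a_i$ of Lemma 3.1 and the score

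$$u_\sigma(x)=\max_{0\le s\le k}\ \sum_{s<i\le k}\varepsilon_i\big(h_i(x)-a_i\big)\ \in[0,B].$$

This is the cumulative-sum statistic of Page (1954), applied to the regret. Define

$$J(\sigma,P)=Pu_\sigma-\lambda|\sigma|,\qquad \Phi(P)=\sup_\sigma J(\sigma,P)\in[0,B].$$

**Lemma 3.2 (One more round).** *If $|\sigma|<T$, then for all laws $P,Q$,*

$$Pu_\sigma-Qu_\sigma\ \ge\ d_{\mathcal H}(P,Q)-2\lambda-2\big(\Phi(P)-J(\sigma,P)\big)+\Phi(P)-\Phi(Q).$$

*Proof.* Fix $h\in\mathcal H$, and let $a$ be the forecast when $h$ is announced after $\sigma$. Appending $(h,\varepsilon)$ gives a score at least $u_\sigma+\varepsilon(h-a)$. Choosing the better sign gives, for every law $R$,

$$\Phi(R)\ge J(\sigma,R)+|Rh-a|-\lambda .$$

Add the cases $R=P$ and $R=Q$, use the triangle inequality, and take the supremum over $h$:

$$\Phi(P)+\Phi(Q)\ge J(\sigma,P)+J(\sigma,Q)+d_{\mathcal H}(P,Q)-2\lambda .$$

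Since $Pu_\sigma-Qu_\sigma=J(\sigma,P)-J(\sigma,Q)$, rearranging proves the claim. □

Thus no transcript is nearly optimal for two distinguishable laws. The learner never needs to know which set distinguishes them.

**Theorem 3.3 (Depth determines the average advantage).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be countable, with dual Littlestone dimension $L\in[1,\infty]$ and VC dimension $v$, and let $0<\delta\le\frac12$.*

1. *If $L<\infty$, there are a learner, a sample size $n$ polynomial in $L$, $v$ and $1/\delta$, and a function $\varphi$ from laws to $[0,1]$ such that*
$$\mathrm{Adv}_n(P,Q)\ge c\,\delta^2/L+\varphi(P)-\varphi(Q)\tag{2}$$
*on every $\delta$-distinguishable domain. In particular, along every $\delta$-drift and for every $m$,*
$$\sum_{t=1}^m\mathrm{Adv}_n(P_{t-1},P_t)\ge c\,m\,\delta^2/L-1 .$$

2. *For every learner, a single $\delta$-drift of finitely supported laws has*
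$$\limsup_{m\to\infty}\frac1m\sum_{t=1}^m\mathrm{Adv}_n(P_{t-1},P_t)\le16\,\delta^2/L\qquad\text{for every }n.$$

*Moreover $c\,\delta^2/L\le V_{\mathcal H}(\delta)\le16\,\delta^2/L$, where $1/\infty=0$.*

*Proof. The learner.* Enumerate the transcripts. Given $S$, take the first $\sigma$ with $J(\sigma,P_S)\ge\Phi(P_S)-\lambda$. Draw $\theta$ uniformly from $[0,B]$ and accept $\{u_\sigma>\theta\}$. Then

$$\mathrm{Adv}_n(P,Q)=\mathbb E[Pu_\sigma-Qu_\sigma]/B .$$

Since $J(\sigma,P_S)\ge-\lambda$, we have $|\sigma|\le B/\lambda+1<T$, so Lemma 3.2 applies.

*Estimation.* Put $\Delta=\sup_\tau|P_Su_\tau-Pu_\tau|$, the supremum being over all transcripts. Then $\Phi(P)-J(\sigma,P)\le\lambda+2\Delta$. Each set $\{u_\tau>\theta\}$ is a union of at most $T+1$ sets of the form $\{\sum_{s<i\le k}\varepsilon_ih_i>\theta_s\}$, and these sums are integers in $[-T,T]$. By Sauer's lemma, the sets $\{u_\tau>\theta\}$ have at most

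$$(T+1)\,\big(2(n+1)^v\big)^T(2T+2)^{T+1}$$

traces on $n$ points. Integrating over $\theta$ and using Fact A.2 gives

$$\mathbb E\Delta\le CB\sqrt{T(v+1)\log(nT)/n}.$$

This is at most $\lambda/2$ for some $n=\widetilde O((v+1)L^3\delta^{-6})$. For that $n$, Lemma 3.2 gives

$$B\cdot\mathrm{Adv}_n(P,Q)\ge\delta-6\lambda+\Phi(P)-\Phi(Q).$$

Now $(\delta-6\lambda)/B\ge\delta^2/(72C_1^2L)$, which proves (2) with $\varphi=\Phi/B$. The potential telescopes along a drift and cancels on a balanced benchmark. This proves part 1 and the lower bound on $V_{\mathcal H}$.

*The drift.* Take a tree of finite depth $\ell$ with $1\le\ell\le L$, and let $\mu_s$ be uniform on the points below the node $s$. Put $k=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. At an internal node $s$, run a simple symmetric random walk $j$ from $0$ until it reaches $\pm k$, using the laws

$$\Big(\frac12+\frac j{2k}\Big)\mu_{s1}+\Big(\frac12-\frac j{2k}\Big)\mu_{s0}.$$

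The walk starts at $\mu_s$ and ends at $\mu_{s0}$ or $\mu_{s1}$ after $k^2$ steps on average. Each step changes the mass of $h_s$ by $1/(2k)\ge\delta$. Continue from the child reached, and on reaching a leaf *restart* at the root law. A restart changes the mass of the root set by $\frac12$, so every realization is a $\delta$-drift.

By Lemma 2.1, the advantages of the steps other than restarts are bounded martingale differences. Their sum up to time $m$ is almost surely $o(m)$, simultaneously for all $n$. A restart contributes at most $1$. By the law of large numbers, restarts have limiting frequency

$$1/(\ell k^2+1)\le16\delta^2/\ell .$$

Almost every realization therefore proves part 2 when $\ell=L<\infty$. If $L=\infty$, use a tree of depth $r$ in the $r$th round, so that restarts have frequency zero.

Finally, for fixed $\ell$, an initial segment ending with a restart is a balanced benchmark. Hence $V_{\mathcal H}(\delta)\le16\delta^2/\ell$ for every finite $\ell\le L$. □

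The proof of part 2 does not use countability. It also applies to learners that know all past laws exactly.

**Corollary 3.4.** *Let $0<\delta\le\frac12$. A countable class has $V_{\mathcal H}(\delta)>0$ if and only if it is online learnable. On $b$-bit inputs every class has $V_{\mathcal H}(\delta)\ge c\delta^2/b$, with a sample size polynomial in $b$, $v$ and $1/\delta$. For the class of all sets, where $d_{\mathcal H}$ is total variation, $V_{\mathcal H}(\delta)=\Theta(\delta^2/b)$.*

*Proof.* A tree of depth $\ell$ has $2^\ell$ distinct points, and the coordinates of $\{0,1\}^b$ give a tree of depth $b$. Apply Theorem 3.3. □

## 4 Exchanging the two laws

When $L=\infty$, no bounded potential satisfies an inequality like (2) with a positive constant term. For two-way benchmarks, order can take its place. We begin with a discrete form of the identity behind Lehmann's (1951) test.

**Lemma 4.1 (Ranks).** *Let $0=a_0\le\dots\le a_m=1$ and $0=b_0\le\dots\le b_m=1$. Then*

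$$\sum_{i=1}^m(a_{i-1}a_i-b_{i-1}b_i)\big((b_i-b_{i-1})-(a_i-a_{i-1})\big)\ \ge\ \tfrac13\max_i|a_i-b_i|^3 .$$

*Proof.* Put $d_i=a_i-b_i$ and $s_i=a_i+b_i$. Twice the $i$th term is

$$(d_is_{i-1}+d_{i-1}s_i)(d_{i-1}-d_i)=d_{i-1}^2s_{i-1}-d_i^2s_i+(s_i-s_{i-1})(d_i^2-d_id_{i-1}+d_{i-1}^2).$$

The first two terms telescope to zero. We have $s_i-s_{i-1}\ge|d_i-d_{i-1}|$ and $x^2-xy+y^2\ge\frac13(x^2+xy+y^2)$, so the last term is at least $\frac13|d_i^3-d_{i-1}^3|$. Since $d_0=d_m=0$, these sum to at least $\frac23\max_i|d_i|^3$. □

On the line, draw two ID points and reject $x$ when $X_1<x$ and $X_2\le x$. For finitely supported laws, the lemma says that the two directions have total advantage at least one third of the cubed Kolmogorov distance. In higher dimension we apply it to one coordinate at a time, conditionally on the earlier ones. The difficulty is to show that the ID sample alone determines the conditional ranks.

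**Definable families and rules.** Fix an o-minimal expansion of the real field. A *definable family* on $\mathbb R^d$ has the form $\{\{x:(\theta,x)\in Y\}:\theta\in\Theta\}$ with $Y$ and $\Theta$ definable. Halfspaces form such a family. So do the decision regions of any fixed architecture of ReLU, sigmoid and softmax units, as the real weights vary (Wilkie, 1996).

A *rule* $D$ assigns to each finite sample $S$ a set $D(S)$ from one definable family, the same family for all sample sizes. We require $\{(S,x):x\in D(S)\}$ to be Borel for each size. Rules form a Boolean algebra.

**Lemma 4.2 (Brackets).** *Let $\mathcal F$ be a definable family and $0<\varepsilon<1$. There are finitely many pairs of rules $(D_i^-,D_i^+)$ such that for every $S$ and every $F\in\mathcal F$, some $i$ satisfies*

$$D_i^-(S)\subset F\subset D_i^+(S),\qquad\text{and}\qquad P_S\big(D_i^+(S)\setminus D_i^-(S)\big)\le\varepsilon\ \text{ if }|S|>1/\varepsilon .$$

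*Each value of these rules is $\emptyset$, $\mathbb R^d$, or a union or intersection of members of $\mathcal F$.*

*Proof.* For $|S|\le1/\varepsilon$ use $(\emptyset,\mathbb R^d)$. Otherwise cover the parameter set by the cells of Fact A.4. For each cell take the intersection and the union of the members of $\mathcal F$ that it parametrizes. These sets lie in a fixed definable family. For each sample size, the required property of the cells is a first-order condition, so definable choice selects them in a Borel way (Fact A.3). □

**Mutual blindness.** Consider a net of random pairs $(S_\iota,S'_\iota)$ of samples, each pair taking finitely many values, whose sizes tend to infinity. We suppress the index $\iota$. Call the net *mutually blind* if, for every rule $D$,

$$\mathbb E\,(P_S-P_{S'})(D(S))\to0\qquad\text{and}\qquad\mathbb E\,(P_S-P_{S'})(D(S'))\to0 .$$

So no set chosen from one sample separates the two on average. The next result says that a set chosen from both cannot do so either.

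**Proposition 4.3.** *A mutually blind net has $\mathbb E\,d_{\mathcal H}(P_S,P_{S'})\to0$ for every definable family $\mathcal H$.*

*Proof.* It suffices to prove convergence along an arbitrary ultrafilter containing the tails of the net.

*The limit space.* Let $\mathcal A$ be the Boolean algebra of all assignments $D=(D_\iota(S,S'))$ whose values lie in a single definable family, which may depend on $D$. Put

$$p(D)=\lim\mathbb E\,P_S(D_\iota),\qquad q(D)=\lim\mathbb E\,P_{S'}(D_\iota).$$

Identify $\mathcal A$ with the clopen algebra of its Stone space. By compactness, $p$ and $q$ extend to probability measures on the generated $\sigma$-field. When we condition on a subalgebra, or call a function measurable for it, we mean the $\sigma$-field it generates.

Let $\mathcal R$ and $\mathcal R'$ be the subalgebras of the assignments $D(S)$ and $D(S')$, where $D$ is a rule. Mutual blindness gives $p=q$ on $\mathcal R$ and on $\mathcal R'$. We shall prove $p=q$ on $\mathcal A$. This suffices, because we can let $D_\iota(S,S')$ be a member of $\mathcal H$, or the complement of one, with $(P_S-P_{S'})(D_\iota)=d_{\mathcal H}(P_S,P_{S'})$.

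Let $\mathcal A_j$ consist of the assignments whose values depend only on the first $j$ coordinates. The members of $\mathcal A_0$ take the values $\emptyset$ and $\mathbb R^d$. We call them *events*, and $p=q$ on them. Assume inductively that $p$ and $q$ agree on $\mathcal B=\mathcal A_{j-1}$, with common restriction $\nu$. We prove that they agree on $\mathcal A_j$.

Let $\mathcal D\subset\mathcal A_j$ consist of the assignments whose values are closed downward in coordinate $j$. For $G\in\mathcal D$ put

$$p_G=\mathbb E_p[\mathbf 1_G\mid\mathcal B],\qquad q_G=\mathbb E_q[\mathbf 1_G\mid\mathcal B].$$

Both are defined up to $\nu$-null sets, hence $(p+q)$-almost everywhere.

By Lemma 4.2, for each $D\in\mathcal A$ and $\varepsilon>0$ there are a finite partition into events $E_i$ and sets $D_i^\pm\in\mathcal R$ such that

$$E_i\cap D_i^-\subset D,\qquad E_i\cap D\subset D_i^+,\qquad\sum_ip\big(E_i\cap(D_i^+\setminus D_i^-)\big)\le\varepsilon.\tag{3}$$

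If $D$ lies in $\mathcal B$ or in $\mathcal D$, we can take the $D_i^\pm$ there too, by applying the lemma to the definable subfamily of sets with that property.

*Step 1: conditional ranks detect every difference.* For finite $\mathcal L\subset\mathcal D$ containing the empty and the full set, define on the Stone space

$$\overline F_{\mathcal L}(z)=\min\{p_G(z):G\in\mathcal L,\ z\in G\},\qquad \underline F_{\mathcal L}(z)=\max\{p_G(z):G\in\mathcal L,\ z\notin G\}.$$

Put $r_{\mathcal L}=\underline F_{\mathcal L}\overline F_{\mathcal L}$, and define $r'_{\mathcal L}$ in the same way from the $q_G$.

Downward closed subsets of a line are nested, and their order is a definable condition on the first $j-1$ coordinates. So there is a finite partition in $\mathcal B$ on each cell of which $\mathcal L$ is a chain $G_0\subset\dots\subset G_m$, from empty to full. On such a cell write $a_i=p_{G_i}$ and $b_i=q_{G_i}$. The layer $G_i\setminus G_{i-1}$ has conditional masses $a_i-a_{i-1}$ under $p$ and $b_i-b_{i-1}$ under $q$. On that layer $r_{\mathcal L}=a_{i-1}a_i$ and $r'_{\mathcal L}=b_{i-1}b_i$. Conditioning on $\mathcal B$ and applying Lemma 4.1 gives

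$$\int(r_{\mathcal L}-r'_{\mathcal L})\,d(q-p)\ge\frac13\int|p_G-q_G|^3\,d\nu\qquad(G\in\mathcal L).$$

As $\mathcal L$ grows, $\overline F_{\mathcal L}$ decreases and $\underline F_{\mathcal L}$ increases. Bounded monotone nets converge in $L^1(p+q)$. Call the limits $\overline F$ and $\underline F$, put $r=\underline F\,\overline F$, and define $r'$ likewise. Then

$$\int(r-r')\,d(q-p)\ge\frac13\int|p_G-q_G|^3\,d\nu\qquad\text{for every }G\in\mathcal D.\tag{4}$$

*Step 2: rules suffice to define the ranks.* Let $\overline F_0\ge\overline F$ be the limit taken only over $\mathcal L\subset\mathcal D\cap\mathcal R$. Fix $G\in\mathcal D$, take brackets $G_i^\pm$ as in (3), and put

$$e=\sum_i\mathbf 1_{E_i}\big(p_{G_i^+}-p_G\big).$$

On $G$ we have $\overline F_0\le p_G+e$, almost everywhere for $p+q$. The function $e$ is nonnegative and $\mathcal B$-measurable, so $\int e\,dq=\int e\,dp\le\varepsilon$. Letting $\varepsilon\to0$ gives $\overline F_0\le p_G$ on $G$. Hence $\overline F_0\le\overline F_{\mathcal L}$ for every $\mathcal L$, and $\overline F_0=\overline F$. The same argument, with $G_i^-$ on the complement of $G$, treats $\underline F$.

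*Step 3: the ID sample determines the conditional masses.* We claim that for $G\in\mathcal D\cap\mathcal R$, the function $p_G$ has a $(\mathcal B\cap\mathcal R)$-measurable version.

First let $D$ be a rule. The events $\{l/m\le P_S(D(S))<(l+1)/m\}$, for $0\le l\le m$, belong to $\mathcal A_0\cap\mathcal R$. On the $l$th of them, $\mathbb E_p[\mathbf 1_D\mid\mathcal A_0]$ is within $1/m$ of $l/m$. So this conditional expectation is $(\mathcal A_0\cap\mathcal R)$-measurable. By linearity and density, the same holds for $\mathbb E_p[f\mid\mathcal A_0]$ whenever $f$ is bounded and $\mathcal R$-measurable.

Now let $g=\mathbf 1_G-\mathbb E_p[\mathbf 1_G\mid\mathcal B\cap\mathcal R]$ and $C\in\mathcal B\cap\mathcal R$. The function $g\mathbf 1_C$ has $p$-integral zero on each member of $\mathcal A_0\cap\mathcal R$. By the previous paragraph, $\mathbb E_p[g\mathbf 1_C\mid\mathcal A_0]=0$. Thus $\int_{E\cap C}g\,dp=0$ for every event $E$. By (3), every member of $\mathcal B$ is approximated in $p$-measure by finite disjoint unions of such sets $E\cap C$. Hence $\mathbb E_p[g\mid\mathcal B]=0$, which is the claim.

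*Step 4: conclusion.* By Steps 2 and 3, $r$ agrees $(p+q)$-almost everywhere with an $\mathcal R$-measurable function. Therefore $\int r\,d(q-p)=0$. Exchanging the two samples gives $\int r'\,d(q-p)=0$. By (4), $p=q$ on $\mathcal D$.

Finally, a member of $\mathcal A_j$ meets each line in direction $j$ in a bounded number of intervals and points (Fact A.3). The $i$th of these is the difference of two nested, downward closed, uniformly definable sets. So the indicator of the member is a finite signed sum of indicators from $\mathcal D$, and $p=q$ on $\mathcal A_j$. Since $\mathcal A_d=\mathcal A$, the induction is complete. □

**Theorem 4.4 (Definable classes have a two-way advantage).** *Let $\mathcal H$ be a family on $\mathbb R^d$ definable in an o-minimal expansion of the real field, and let $0<\delta\le1$. There are $\gamma>0$, a sample size $n$ and a learner such that*

$$\tfrac12\big(\mathrm{Adv}_n(P,Q)+\mathrm{Adv}_n(Q,P)\big)\ge\gamma$$

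*for all Borel laws $P,Q$ with $d_{\mathcal H}(P,Q)\ge\delta$.*

*Proof.* Fix a finite nonempty set $\mathcal K$ of rules, closed under complement, and a size $n$. In the following game the learner picks $D\in\mathcal K$, and nature picks two samples of size $n$ with $d_{\mathcal H}(P_S,P_{S'})\ge\delta/2$. The payoff to the learner is

$$\Lambda=(P_S-P_{S'})(D(S))-(P_S-P_{S'})(D(S')).$$

Payoffs are multiples of $1/n$ in $[-2,2]$, so this is a finite matrix game.

We claim that for some $\mathcal K$, $\varepsilon>0$ and $n_0$, the value is at least $\varepsilon$ for all $n\ge n_0$. Otherwise each triple $(\mathcal K,\varepsilon,n_0)$ has a size $n\ge n_0$ and a finitely supported strategy for nature with $\mathbb E\Lambda<\varepsilon$ for all $D\in\mathcal K$. Complementing $D$ negates $\Lambda$, so $|\mathbb E\Lambda|<\varepsilon$. Exchanging the samples preserves $\Lambda$, so we may symmetrize the strategy. The two terms of $\Lambda$ then contribute equally to its mean. Directed by larger $\mathcal K$, smaller $\varepsilon$ and larger $n_0$, these strategies form a mutually blind net. This contradicts Proposition 4.3.

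Take $\mathcal K,\varepsilon,n_0$ from the claim. For $n\ge n_0$, the learner draws $D$ from an optimal mixed strategy and accepts $D(S)$. Let $S\sim P^n$ and $S'\sim Q^n$ be independent, and put

$$\Delta=\sup_F|P_SF-PF|+\sup_F|P_{S'}F-QF|,$$

where $F$ ranges over $\mathcal H$ and the families used by $\mathcal K$. When $\Delta\le\delta/2$, the pair $(S,S')$ is a legal move for nature. Replacing the empirical laws by the true ones changes $\Lambda$ by at most $2\Delta$. Hence

$$\mathrm{Adv}_n(P,Q)+\mathrm{Adv}_n(Q,P)\ge\varepsilon-2\,\mathbb E\Delta-4\,\mathbb P(\Delta>\delta/2).$$

All these families have finite VC dimension, so $\mathbb E\Delta\to0$ uniformly in $P$ and $Q$ (Facts A.2 and A.3). For large $n$ the right side is at least $\varepsilon/2$. Take $\gamma=\varepsilon/4$. □

## 5 Finite VC dimension is not enough

Garov & Chaudhuri (2025) gave a class of VC dimension one for which OOD detection is not learnable. Its hidden laws are point masses, so exchanging the roles makes each of their problems easy. The following obstruction survives the exchange.

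**Theorem 5.1 (Mutual blind spots).** *There is a countable class $\mathcal H$ on a countable set, of VC dimension at most three, with $V^{\leftrightarrow}_{\mathcal H}(\delta)=0$ for all $0<\delta\le1$. Every class of infinite VC dimension also has two-way value zero for all such $\delta$.*

*Proof. The class.* For $R\ge2$ and $k\ge3$, take a finite connected $k$-regular graph of girth greater than $12R$ (Erdős & Sachs, 1963), with distance $\rho$. For each oriented edge $(v,w)$ let

$$h_{vw}=\{x:\rho(v,x)\le R,\ \rho(v,x)<\rho(w,x)\}.$$

Let $\mathcal H$ consist of all these sets, on the disjoint union of the graphs over all $R$ and $k$.

*The laws.* To draw from $P_v$, choose $t$ uniformly in $\{1,\dots,R\}$ and then a uniform vertex at distance $t$ from $v$. Let $P_{vw}$ be $P_v$ conditioned on $h_{vw}$. Then $P_{vw}(h_{vw})=1$ and $P_{wv}(h_{vw})=0$, so $d_{\mathcal H}(P_{vw},P_{wv})=1$. Balls of radius $R+1$ are regular trees, which gives three facts:

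- $P_{vw}$ is within total variation $1/k$ of $P_v$.
- The average of $P_{vw}$ over the neighbours $w$ of $v$ is $P_v$.
- The average of $P_{wv}$ over those $w$ is $P_v$ with the radii shifted to $\{2,\dots,R+1\}$. It is within total variation $1/R$ of $P_v$.

Let $g_v(x)$ be the probability that a given learner accepts $x$ after $n$ draws from $P_v$. Training on $P_{vw}$ instead changes this probability by at most $n/k$. Therefore

$$\frac1k\sum_{w\sim v}\mathrm{Adv}_n(P_{vw},P_{wv})\le\frac1k\sum_{w\sim v}\big(P_{vw}g_v-P_{wv}g_v\big)+\frac{2n}k\le\frac1R+\frac{2n}k .$$

Averaging over $v$ counts each edge once in each direction. So some edge has two-way average at most $1/R+2n/k$. Letting $R,k\to\infty$ shows that the two-way value is at most zero, and accepting everything attains zero. A class of infinite VC dimension contains a copy of each of these finite examples on a shattered set, which proves the second assertion.

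*The VC dimension.* Suppose four points are shattered. They lie in one member of $\mathcal H$, hence within distance $R$ of a vertex $o$. If $h_{vw}$ contains any of them, then $v$ and $w$ lie in the ball of radius $2R+1$ around $o$. By the girth assumption this ball is a tree whose distances agree with $\rho$. Each such $h_{vw}$ meets it in a subtree, so none of the four points lies on the path between two others.

The points are thus the four leaves of the subtree they span. Name them so that $x_1,x_2$ meet at a branch vertex $m$ and $x_3,x_4$ meet at a branch vertex $m'$, possibly equal to $m$. Arrange that $\rho(m,x_1)\ge\rho(m,x_2)$ and $\rho(m',x_3)\ge\rho(m',x_4)$.

Suppose $h_{vw}$ contains $x_1$ but not $x_2$. Then the edge $vw$ lies in the branch at $m$ containing $x_1$ or in the one containing $x_2$. Otherwise both $v$ and $w$ would reach these points through $m$, and $x_1\in h_{vw}$ would force $x_2\in h_{vw}$. Likewise, if $h_{vw}$ contains $x_3$ but not $x_4$, the edge lies in the branch at $m'$ containing one of those two. The four branches are edge-disjoint, so $\{x_1,x_3\}$ is not a trace. This contradicts shattering. □

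## 6 Discussion

**What balance buys.** On one problem the adversary has the last move. On a drift, each move also becomes a training law, and (2) charges it to a bounded potential. Littlestone depth measures how long that potential can keep rising. When every move must be undone at once, a linear order also limits the adversary, and Theorem 4.4 carries this through one coordinate after another.

**Boundaries.** The guarantees are averages and can be small. Theorem 3.3 shows that on drifts they cannot be improved beyond a constant. They do not give low error on an individual deployment, and we make no claim about computation. The proof of Theorem 4.4 uses compactness and gives no explicit $\gamma$ or $n$.

**Open problems.** We have not characterized the classes with positive two-way value. They include the countable Littlestone classes and the o-minimal classes, and they form a proper subfamily of the VC classes. Is every failure caused by a structure like the graphs of Section 5? For halfspaces in $\mathbb R^d$, is the two-way value polynomial in $\delta/d$?

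**Takeaway.** For online learnable classes, laws that keep changing in distinguishable ways cannot all hide from a detector retrained on each of them in turn.

## A Published facts used in the proofs

**Fact A.1 (Optimal regret; Alon et al., 2021).** There is an absolute constant $C_0$ with the following property. If $\mathcal H$ has dual Littlestone dimension $1\le L<\infty$, then for each $T$ there are forecasts $a_i\in[0,1]$, depending on $h_1,\dots,h_i$ and $\varepsilon_1,\dots,\varepsilon_{i-1}$, such that

$$\sum_{i\le T}\varepsilon_i(h_i(x)-a_i)\le C_0\sqrt{LT}$$

for all $h_i\in\mathcal H$, $\varepsilon_i\in\{\pm1\}$ and $x\in\mathcal X$. This is their regret bound for the class $\{h\mapsto h(x):x\in\mathcal X\}$, with labels $(1+\varepsilon_i)/2$ and with $a_i$ the probability of predicting $1$.

**Fact A.2 (Uniform convergence; Vapnik & Chervonenkis, 1971).** Suppose a countable or Borel-parametrized class of sets has at most $N$ traces on any $n$ points. Then $\mathbb E\sup_F|P_SF-PF|\le C\sqrt{\log(2N)/n}$ for $S\sim P^n$, with $C$ absolute. For VC dimension $v$, Sauer's lemma allows $N=(n+1)^v$.

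**Fact A.3 (O-minimality; van den Dries, 1998).** In an o-minimal expansion of the real field:

- Definable sets and maps are Borel.
- Every definable family of nonempty sets has a definable choice function.
- The members of a definable family on the line are unions of a bounded number of intervals and points.
- Every definable family has finite VC dimension.

**Fact A.4 (Cutting lemma; Chernikov et al., 2020).** Let $\{F_\theta:\theta\in\Theta\}$ be a definable family and $0<\varepsilon<1$. Say that a point $x$ *crosses* a set $\Theta'\subset\Theta$ if $x\in F_\theta$ for some but not all $\theta\in\Theta'$. There are a number $N$ and a definable family of cells such that, for any $n>1/\varepsilon$ points, $\Theta$ is covered by $N$ cells, each crossed by at most $\varepsilon n$ of the points. This is their lemma for distal structures, which include the o-minimal ones, applied in parameter space. Repeated points are made distinct by a dummy coordinate.
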